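# Exact Minimax Risk in Stochastic Aligned Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Aligned multi-objective optimization (AMOO) seeks a minimizer shared by $m$ objectives. The existing stochastic guarantee is governed by the best mixture curvature $\mu_{\rm L}$. It needs the optimal values, covers only paths that stay near the optimum, and leaves a residual of order $K^{-1/2}$ after $K$ samples. Under the same population and gradient-noise assumptions, we give a gradient-only method whose ordinary mean-square error is at most $(1+o(1))\sigma_{\rm g}^2/(\mu_{\rm S}^2K)$. Here $\sigma_{\rm g}^2$ bounds the gradient variance, and $\mu_{\rm S}\ge\mu_{\rm L}$ is obtained by mixing squared Hessians. The leading constant is optimal, and it can beat every fixed scalar weighting by an arbitrarily large factor, even with two objectives. Under a uniform integrability condition, the same bound holds after a burn-in independent of the dimension, and every objective's expected squared gradient reaches its own noise level $\sigma_i^2/K$. One method is then asymptotically minimax for all quadratic losses at once.

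## 1 Introduction

Aligned objectives agree on the solution but carry different information about it (Efroni et al., 2025). A standard way to combine them is to descend along a weighted average of their gradients. If $H_i$ is the Hessian of objective $i$ at the solution, the best curvature available to such an average is $\mu_{\rm L}=\max_w\lambda_{\min}(\sum_iw_iH_i)$.

Anonymous (2027, Theorem 1) analyzes this approach under noise. Their method, DUNAMOO, enters a neighborhood of the solution when the noise is small enough. The second moment of the paths that have not yet left then contracts to a residual level. They also show that DUNAMOO can stall, and that its ordinary mean-square error (MSE) can diverge. This leaves a basic question open.

*How accurately can a common minimizer be located from $K$ noisy samples?*

We answer it, including the leading constant. Our method, least-squares AMOO (LS-AMOO), treats the conditions $\nabla f_i(x_\star)=0$ as an overdetermined system and weights their squared residuals. Three issues arise. How can this system be solved without Hessians? How can good weights be found when the dimension exceeds the sample size? How can a local correction control the error on all paths? Section 5.2 takes them in turn.

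**Contributions.**

- **Global MSE with a larger curvature.** We remove the localization, the small-noise condition, the loss residual and the need for optimal values. The leading term involves $\mu_{\rm S}^2=\max_w\lambda_{\min}(\sum_iw_iH_i^2)$ in place of $\mu_{\rm L}^2$ (Theorem 1(i)).
- **Every objective at its own noise level.** Under a tail condition, the leading term of $\mathbb E\|\nabla f_i(\hat x)\|^2$ is at most $\sigma_i^2/K$ for every $i$. The individual variances need not be known, and the burn-in is dimension-free (Theorem 1(ii)). With finite variance alone, a dimension-free MSE bound holds up to a factor $O(\log 2m)$ (Theorem 1(iii)).
- **Matching lower bounds.** We determine the asymptotic minimax risk for every quadratic loss, even against methods that know the Hessians and optimal values and see entire sample losses (Theorem 2).

These results concern a new algorithm and improve the statistical error. Our burn-in is a polynomial of high degree, so we do not improve DUNAMOO's short-run entry time.

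## 2 Related Work

**Aligned optimization.** Efroni et al. (2025) prove deterministic rates in terms of mixture curvature, and Kretzu et al. (2025) treat the convex case. The closest work is Anonymous (2027). We use its model and two of its devices: integrating curvature objective by objective, and choosing weights independently of the data to which they are applied.

**Sharp constants for one objective.** Iterate averaging is asymptotically efficient (Polyak & Juditsky, 1992). Li et al. (2020) and Jiang & Pananjady (2026) give finite-sample, instance-dependent guarantees for variance-reduced methods. Applied to a fixed mixture, all such methods are subject to the $\mu_{\rm L}$ barrier in Proposition B.1.

**Overidentified estimation.** Our correction is a one-step version of the generalized method of moments (GMM; Hansen, 1982). Efficient stochastic versions appear in Chen et al. (2023), Chen et al. (2025) and Nguyen (2026). In regular models of fixed dimension, the limiting covariance of efficient GMM also lies in the set $\mathcal C$ of Section 5.3. That route estimates and inverts the joint noise covariance. Theorem 1(ii) is a finite-sample bound that holds in arbitrarily high dimension, and it allows a singular covariance that varies discontinuously with the query point.

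**Fusion, design and repeated games.** Least squares with simplex weights underlies covariance intersection, which fuses estimates with known marginal covariance bounds (Julier & Uhlmann, 1997; Trumpf et al., 2025). The program defining $\mu_{\rm S}$ is an E-optimal design problem (Pukelsheim, 2006). Our weight selection is an approachability argument (Blackwell, 1956), implemented with exponential weights (Cesa-Bianchi & Lugosi, 2006). To our knowledge, using it on gradient noise to obtain simultaneous unit-constant bounds is new.

## 3 Preliminaries

**Notation.** The dimension is $n$, and $\Delta_m$ is the probability simplex. For $Q\succeq0$, write $\|x\|_Q^2=x^\top Qx$. For a tuple $y=(y_1,\dots,y_m)$ of vectors, put $|y|=\max_i\|y_i\|$. The letter $C$ denotes a universal constant that may change between occurrences. Ties are broken measurably.

### 3.1 Objectives and stochastic feedback

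**Assumption 1 (Aligned geometry).** The functions $f_i=\mathbb E\,\ell_i(\cdot;\mathsf Z)$ on $\mathbb R^n$ are convex, $C^3$ and $\beta$-smooth, and they share a minimizer $x_\star$. They are self-concordant:
$$|\nabla^3f_i(x)[d,d,d]|\le2M_{\rm f}\,(d^\top\nabla^2f_i(x)d)^{3/2}.$$
With $H_i=\nabla^2f_i(x_\star)$, the curvature $\mu_{\rm L}=\max_{w\in\Delta_m}\lambda_{\min}(\sum_iw_iH_i)$ is positive.

**Assumption 2 (Gradient noise).** One sample at $x$ draws a fresh $\mathsf Z$ and returns $g_i=\nabla f_i(x)+\xi_i(x)$ for all $i$. For every $x$, $\mathbb E\xi_i(x)=0$ and $\mathbb E\|\xi_i(x)\|^2\le\sigma_i^2$. Put $\sigma_{\rm g}=\max_i\sigma_i$.

The noises may be dependent across objectives. These are the hypotheses of Anonymous (2027, Theorem 1), without those on loss values.

We take $\beta=1$ throughout. Dividing the losses by $\beta$ achieves this and changes $(\mu_{\rm L},\sigma_i,M_{\rm f})$ to $(\mu_{\rm L}/\beta,\sigma_i/\beta,M_{\rm f}\sqrt\beta)$.

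### 3.2 Statistical curvature

**Definition 1.** Let $S_w=\sum_iw_iH_i^2$ and $\mu_{\rm S}^2=\max_{w\in\Delta_m}\lambda_{\min}(S_w)$.

Since $\|\sum_iw_iH_ix\|^2\le\sum_iw_i\|H_ix\|^2$ and $H_i^2\preceq H_i$, we have $\mu_{\rm L}^2\le\mu_{\rm S}^2\le\mu_{\rm L}\le1$. Averaging with a maximizing weight shows that every random vector $X$ satisfies
$$\mu_{\rm S}^2\,\mathbb E\|X\|^2\le\max_i\mathbb E\|H_iX\|^2.\tag{1}$$

## 4 Least-Squares AMOO (LS-AMOO)

**From weighted gradients to weighted residuals.** Near the solution, $\nabla f_i(z)\approx H_i(z-x_\star)$. Given gradient estimates $y$ and positive weights $w$, we would like to subtract from $z$ the vector
$$A_wy=\arg\min_v\sum_iw_i\|H_iv-y_i\|^2=S_w^{-1}\sum_iw_iH_iy_i .$$
This map is linear, and it returns $d$ when $y_i=H_id$ for all $i$.

**Parameters.** The inputs are $x_0$, a budget $K$, an accuracy $\epsilon\in(0,1/8]$, a threshold $\theta\ge1$, and positive bounds
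$$\mu\le\mu_{\rm L},\qquad M\ge M_{\rm f},\qquad D\ge\|x_0-x_\star\|,\qquad\sigma\ge\sigma_{\rm g}.$$
Corollary 1 removes the need to know these bounds. There are three weight rules: spectral (S), probing (P) and robust (R). Let $n'=n$ for rule S and $n'=1$ otherwise. Set
$$\lambda=\frac{\mu}{m(1+2MD)},\quad\Lambda=\sqrt{\frac{2m}{\epsilon}},\quad\Gamma=\frac\Lambda\mu,\quad\gamma=\epsilon^2\mu\lambda,\quad\delta=\frac{\gamma^2}{128\Lambda^2\Gamma^2},$$
$$h=\frac{\delta}{6M\sqrt{n'}},\quad b=\Big\lceil\frac{8n'\sigma^2}{\delta^2h^2}\Big\rceil,\quad J=\Big\lceil2\Gamma^2\log\frac1\delta\Big\rceil,\quad T=\Big\lceil72\Big(\frac{\Lambda\theta}{\gamma}\Big)^4\log(2m)\Big\rceil .$$
For $p\in\Delta_m$, let $w(p)=(p+\epsilon\mathbf 1/m)/(1+\epsilon)$. Its entries are at least $\Lambda^{-2}$.

**A Hessian-free solver.** Each call to
$$\mathsf P_i(v)=\frac{\|v\|}{h}\Big[\bar g_i\Big(z+\frac{hv}{\|v\|}\Big)-\bar g_i(z)\Big],\qquad\mathsf P_i(0)=0,$$
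uses two fresh, independent averages $\bar g$ of $b$ samples. The routine $\mathsf{Solve}(w,y)$ starts at $v_0=0$ and returns $v_J$, where
$$v_{j+1}=v_j-\sum_iw_i\,\mathsf P_i\big(\mathsf P_i(v_j)-y_i\big).$$

**Balancing the objectives.** The routine $\mathsf{Balance}_c$, with $c\in\{0,1\}$, takes tuples $y^1,\dots,y^T$ and a bound $Y\ge\max_t|y^t|$. It starts at $p^1=\mathbf 1/m$. In round $t$, it sets $w^t=w(p^t)$ and $v^t=\mathsf{Solve}(w^t,y^t)$. It projects $\mathsf P_i(v^t)-y_i^t$ onto the centered ball of radius $\Lambda|y^t|$, calls the result $\hat\rho_i^t$, and updates
$$\hat r_i^t=\|\hat\rho_i^t\|^2+2c\langle\hat\rho_i^t,y_i^t\rangle,\qquad p_i^{t+1}\propto p_i^te^{\eta\hat r_i^t},\qquad\eta=\frac{\sqrt{2\log(2m)/T}}{3\Lambda^2Y^2}.$$
It returns $w^\tau$ for an independent uniform $\tau\in\{1,\dots,T\}$. If $Y=0$, the weights stay uniform.

Finally, $\mathsf{Med}$ selects, among $2l+1$ points, one that is the center of a smallest ball containing $l+1$ of them.

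**Algorithm 1 (LS-AMOO).**

1. **Pilot.** Let $k=\lfloor\epsilon K/6\rfloor$. Make three independent SGD runs on $\bar f=m^{-1}\sum_if_i$ from $x_0$, projected onto $\{x:\|x-x_0\|\le D\}$. Each takes $k$ steps of size $1$, then steps $2/(2+\lambda j)$ for $j=0,\dots,k-1$. Let $z$ be $\mathsf{Med}$ of the endpoints.
2. **Measure.** Draw $N=\lfloor(1-2\epsilon)K\rfloor$ samples at $z$. Under S and P, let $y$ be their mean. Under R, let $y_i$ be $\mathsf{Med}$ of the means of $g_i$ over $2l+1$ blocks of size $\lfloor N/(2l+1)\rfloor$, where $l=\lceil\log_2(2m)\rceil$.
3. **Select weights.**
   - **S:** Let $\hat H_i$ have columns $\mathsf P_i(e_1),\dots,\mathsf P_i(e_n)$. Take $w=w(p)$, where $p\in\Delta_m$ maximizes $\lambda_{\min}(\sum_ip_i\hat H_i^\top\hat H_i)$.
   - **P:** Form $\zeta^t=(g-g')/\sqrt2$ from two fresh samples at $z$. Take $w$ from $\mathsf{Balance}_1$ with $Y=2\theta\sigma$ and $y^t=\zeta^t\mathbf 1_{\{|\zeta^t|\le Y\}}$.
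   - **R:** Take $w$ from $\mathsf{Balance}_0$ with $y^t=y$ and $Y=|y|$.
4. **Correct.** Compute $v=\mathsf{Solve}(w,y)$. Return $\hat x=z-v$ if $\|v\|\le2h$, and $\hat x=z$ otherwise.

## 5 Convergence Analysis

### 5.1 Main convergence theorem

Define the burn-in and the remainder by
$$K_0=\frac{100\,mbT(J+n')}{\epsilon},\qquad\mathcal E_K=C\epsilon\Big(\frac{\sigma^2}K+D^2e^{-\epsilon\lambda K/12}\Big).$$
The burn-in is bounded by a polynomial in $m,1/\mu,1/\epsilon,MD,M\sigma,\theta$ and $n'$. **For rules P and R it does not depend on the dimension.**

**Theorem 1 (Global error of LS-AMOO).** *Let Assumptions 1–2 hold and $K\ge K_0$. Algorithm 1 uses at most $K$ samples and has the following guarantees.*

*(i) Under rule S,*
$$\mathbb E\|\hat x-x_\star\|^2\le\frac1{\mu_{\rm S}^2}\Big(\frac{\sigma_{\rm g}^2}K+\mathcal E_K\Big).\tag{2}$$

*(ii) Suppose also that*
$$\mathbb E\big[\|\xi_i(x)\|^2\mathbf 1_{\{\|\xi_i(x)\|>\theta\sigma\}}\big]\le(\epsilon\sigma/m)^2\quad\text{for all }i,x.\tag{3}$$
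*Under rule P, Eq. (2) holds, and for every $i$,*
$$\max\big\{\mathbb E\|\nabla f_i(\hat x)\|^2,\ \mathbb E\|H_i(\hat x-x_\star)\|^2\big\}\le\frac{\sigma_i^2}K+\mathcal E_K.\tag{4}$$

*(iii) Under rule R, without Eq. (3), Eqs. (2) and (4) hold with $C\sigma_{\rm g}^2\log(2m)$ in place of $\sigma_{\rm g}^2$ and $\sigma_i^2$.*

Parts (i) and (iii) allow $\theta=1$. Condition (3) holds for some $\theta$ whenever the squared noise norms are uniformly integrable. For example, if $\mathbb E\|\xi_i(x)\|^4\le\kappa^2\sigma^4$ with $\kappa\ge1$, then $\theta=\kappa m/\epsilon$ suffices.

**Corollary 1 (Unknown parameters).** *Take $1/\mu=M=D=\sigma=\log K$, $\epsilon=(\log K)^{-3}$ and $\theta=K^{1/8}$. Under Assumptions 1–2, rule S gives*
$$\limsup_{K\to\infty}K\,\mathbb E\|\hat x-x_\star\|^2\le\sigma_{\rm g}^2/\mu_{\rm S}^2.$$
*If a noise moment of order greater than two is bounded uniformly in $x$, rule P gives Eq. (4) with $\mathcal E_K=o(1/K)$.*

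*Proof.* For large $K$ the input bounds are valid, $K_0\le K^{1/2}\,\mathrm{polylog}(K)\le K$, and $K\mathcal E_K\to0$. Under the moment bound, the left side of Eq. (3) decays as a power of $K$, while the right side decays only logarithmically. ∎

### 5.2 Proof sketch

**1. Solve to fixed relative accuracy.** The error of $\mathsf P_i(v)$ is proportional to $\|v\|$. The pilot makes the required correction of order $K^{-1/2}$, so a relative accuracy independent of $K$ suffices. Almost all samples can therefore go to measuring the gradients at $z$.

**2. Learn the weights from the noise.** Least squares is an orthogonal projection in the weighted norm. Hence, for every input $\zeta$,
$$\sum_iw_i\big(\|H_iA_w\zeta\|^2-\|\zeta_i\|^2\big)\le0 .$$
Each bracket compares the error passed to objective $i$ with the noise that objective supplied. Exponential weights turns this one inequality into $m$ inequalities on average over rounds, up to the regret. The probes have the same covariance as the scaled measurement noise, so these inequalities transfer to the correction. No covariance matrix is estimated.

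**3. Control all paths.** The median of three pilots has a fourth-order tail bound, and the correction has length at most $2h$. Poor pilots and rejected corrections then contribute only to $\mathcal E_K$.

### 5.3 Exact minimax risk

Fix matrices $0\preceq H_i\prec I$ with $\sum_iH_i\succ0$, and positive numbers $\sigma_i,M_{\rm f},D,\nu$. Let $\mathcal P$ contain the instances of Assumptions 1–2 with these data for which $\|x_\star\|\le D$ and $f_i(x_\star)=0$, and, at every $x$,
$$\sum_i\operatorname{Var}\ell_i(x;\mathsf Z)\le\nu^2,\qquad\mathbb E\|\xi_i(x)\|^4\le3\sigma_i^4.$$
These instances also satisfy the loss-noise hypothesis of Anonymous (2027). Define
$$\mathcal C=\{\Sigma\succeq0:\operatorname{tr}(H_i\Sigma H_i)\le\sigma_i^2\text{ for all }i\}.$$

**Theorem 2 (One method for all quadratic losses).** *For every $Q\succeq0$,*
$$\lim_{K\to\infty}K\inf_{\hat x}\sup_{\mathcal P}\mathbb E\|\hat x-x_\star\|_Q^2=\max_{\Sigma\in\mathcal C}\operatorname{tr}(Q\Sigma).$$
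*The infimum covers all methods that observe $K$ independent samples of the functions $(\ell_i(\cdot;\mathsf Z))_{i\le m}$. Rule P, tuned as in Corollary 1, attains the limit without knowing $Q$, $H_i$ or $\sigma_i$.*

*If $Q=I$ and all $\sigma_i=\sigma_{\rm g}$, the limit is $\sigma_{\rm g}^2/\mu_{\rm S}^2$, with or without the fourth-moment restriction.*

### 5.4 Comparison with scalar weighting

At batch size $N$ and loss-noise level $\nu_\Delta$, the DUNAMOO theorem has contraction factor $1-\mu_{\rm L}/12$ and residual
$$\mathcal E_\infty\ge\frac{34\sigma_{\rm g}^2}{3\mu_{\rm L}N}+\frac{32\nu_\Delta}{3\mu_{\rm L}\sqrt N}.$$
A run with $K$ samples and at least $12/\mu_{\rm L}$ iterations has $N\le K\mu_{\rm L}/12$. This gives the first row below.

| Method | Error criterion | Noise term |
|---|---|---|
| DUNAMOO certificate | Paths with no earlier exit | at least $\frac{136\sigma_{\rm g}^2}{\mu_{\rm L}^2K}+\frac{36\nu_\Delta}{\mu_{\rm L}^{3/2}\sqrt K}$ |
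| Any method using one fixed mixture's gradients (Proposition B.1) | Worst-case MSE | at least $(1-o(1))\frac{\sigma_{\rm g}^2}{\mu_{\rm L}^2K}$ |
| LS-AMOO | Worst-case MSE | $(1+o(1))\frac{\sigma_{\rm g}^2}{\mu_{\rm S}^2K}$, optimal |

The gain $\mu_{\rm S}^2/\mu_{\rm L}^2$ is unbounded. If each $H_i$ is half an orthogonal projection, it equals $1/(2\mu_{\rm L})$. This is $m$ for the coordinate axes of $\mathbb R^m$. For two lines in the plane at angle $\varphi\le\pi/2$, it is $1/\sin^2(\varphi/2)$.

## 6 Conclusion

The accuracy attainable in stochastic AMOO is set by mixtures of squared Hessians, and one least-squares correction attains it. Under a tail condition, weights learned from the noise serve every objective at once, in any dimension. Two problems remain open: finding the shortest burn-in, and deciding whether Eq. (2) holds with a dimension-free burn-in under finite variance alone. For the adaptive bound in Eq. (4), finite variance alone is insufficient (Proposition B.2).

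## Appendix Guide

Appendix A proves Theorem 1, treating the pilot, the solver, the weights and the final correction in that order. Appendix B proves Theorem 2 and the two limitations cited above.

## A Convergence of LS-AMOO

Put $d=z-x_\star$ and $G=\{\|d\|\le h\}$. Write $\|X\|_{L^2}$ for the root mean square of $\|X\|$ under the conditioning in force. We often use $\Gamma\ge\Lambda\ge4$, $\lambda\le1/m$, $\gamma\le\epsilon^2\mu/m$, $\Lambda\delta\le\gamma$ and $\delta\le\lambda\gamma/128$.

### A.1 Geometry and the pilot

**Lemma A.1.** *For every $x$, with $a=x-x_\star$,*
$$\|\nabla^2f_i(x)-H_i\|\le2M\|a\|,\qquad\|\nabla f_i(x)-H_ia\|\le M\|a\|^2.$$
*If $\|a\|\le2D$, then $\langle\nabla\bar f(x),a\rangle\ge\lambda\|a\|^2$.*

*Proof.* Self-concordance and smoothness give $|\nabla^3f_i[u,u,u]|\le2M$ for unit $u$. A symmetric trilinear form with such a bound obeys it on all triples of unit vectors (Nesterov & Nemirovskii, 1994, Proposition 9.1.1). Integration gives the first two claims.

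Let $\omega(t)=a^\top\nabla^2f_i(x_\star+ta)a$. Where $\omega>0$, we have $|(\omega^{-1/2})'|\le M$. Since $\omega(0)\le\|a\|^2$, this gives $\omega(t)\ge\omega(0)/(1+Mt\|a\|)^2$. If $\omega(0)>0$, the bound keeps $\omega$ positive on $[0,1]$. Otherwise it is trivial. Integrating,
$$\langle\nabla f_i(x),a\rangle\ge\frac{a^\top H_ia}{1+M\|a\|}.$$
Average over $i$ and use $\sum_iH_i\succeq\mu_{\rm L}I$. ∎

The next lemma is the selection device of Nemirovski & Yudin (1983).

**Lemma A.2.** *If $2l+1$ independent points each have MSE at most $s^2$ about $a$, then $\mathbb P(\|\mathsf{Med}-a\|>t)\le(6s/t)^{2l+2}$.*

*Proof.* Suppose $l+1$ points lie within $t/3$ of $a$. The selected ball then has radius at most $2t/3$ and contains one of them, so its center is within $t$ of $a$. Otherwise $l+1$ points lie farther than $t/3$ from $a$. This has probability at most $2^{2l+1}(3s/t)^{2l+2}$. ∎

**Lemma A.3 (Pilot).** *Let $R^2=D^2e^{-\lambda k}+4\sigma^2/(\lambda^2k)$. For $K\ge K_0$,*
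$$\mathbb E\|d\|^2\le CR^2,\qquad\mathbb E[\|d\|^2\mathbf 1_{G^c}]\le CR^4/h^2,\qquad R\le\gamma h .$$

*Proof.* Smooth convexity gives $\|\nabla\bar f(x)\|^2\le\langle\nabla\bar f(x),x-x_\star\rangle$. By Lemma A.1, a projected step of size $\alpha\le1$ therefore takes the MSE from $V$ to at most $(1-\alpha\lambda)V+\alpha^2\sigma^2$.

We follow the two-stage argument of Stich (2019). After the unit steps, $V\le D^2e^{-\lambda k}+\sigma^2/\lambda$. After $j$ further steps, with $t=j+2/\lambda\ge2$,
$$V\le D^2e^{-\lambda k}+4\sigma^2/(\lambda^2t).$$
This follows by induction from $(1-2/t)/t+1/t^2\le1/(t+1)$. Each endpoint thus has MSE at most $R^2$. Lemma A.2 gives $\mathbb P(\|d\|>t)\le(6R/t)^4$, and integration proves the first two claims.

Next, $k\ge\epsilon K/12\ge bT(J+n')$. Since $k\ge b$, the second term of $R^2$ is at most $(\delta h/\lambda)^2/2\le(\gamma h)^2/2$. Also $\lambda T\ge1$, $e^{-J}\le\delta^4$, and
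$$\frac D{\gamma h}\le\frac{3\sqrt{n'}}{\lambda\gamma\delta}\le\frac{\sqrt{n'}}{\delta^2}.$$
The first term of $R^2$ is therefore at most $(\gamma h)^2n'e^{-n'}\le(\gamma h)^2/2$. ∎

### A.2 The least-squares solver

In Appendices A.2 and A.3 we condition on $z$ and assume $G$. Every weight used has entries at least $\Lambda^{-2}$, so
$$\Gamma^{-2}I\preceq\Lambda^{-2}\mu_{\rm S}^2I\preceq S_w\preceq I,\qquad\|H_ia\|\le\Lambda\|a\|_{S_w}.\tag{5}$$
The normal equations give
$$\sum_iw_i\|H_iA_wy\|^2+\sum_iw_i\|H_iA_wy-y_i\|^2=\sum_iw_i\|y_i\|^2.\tag{6}$$
In particular, $\|A_wy\|_{S_w}\le|y|$. Both $\|H_iA_wy\|$ and $\|H_iA_wy-y_i\|$ are at most $\Lambda|y|$.

By Lemma A.1, the bias of $\mathsf P_i(v)$ is at most $3Mh\|v\|$. Its variance is at most $2\sigma^2\|v\|^2/(bh^2)$. Hence, conditionally on everything before the call,
$$\|\mathsf P_i(v)-H_iv\|_{L^2}\le\delta\|v\|/\sqrt{n'}.\tag{7}$$

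**Lemma A.4 (Relative accuracy).** *Conditionally on the history before the call, $v=\mathsf{Solve}(w,y)$ satisfies, for every $i$,*
$$\max\big\{\|H_i(v-A_wy)\|_{L^2},\ \|\mathsf P_i(v)-H_iA_wy\|_{L^2}\big\}\le\frac{\gamma^2|y|}{16\Lambda}.$$

*Proof.* By positive homogeneity, assume $|y|=1$. Write $S=S_w$, $a_j=v_j-A_wy$ and $E_j=\mathbb E\|a_j\|_S^2$. Then $E_0\le1$.

Suppose $E_j\le1$. By Eq. (5), $\|v_j\|_{L^2}\le2\Gamma$. Thus $u_i=\mathsf P_i(v_j)-y_i$ has $\|u_i\|_{L^2}\le4\Gamma$. The update reads $a_{j+1}=a_j-Sa_j-\chi_j$, where
$$\chi_j=\sum_iw_i\big[\mathsf P_i(u_i)-H_iu_i+H_i(\mathsf P_i(v_j)-H_iv_j)\big].$$
Equation (7) gives $\|\chi_j\|_{L^2}\le6\delta\Gamma$. Since $S\preceq I$,
$$\|a_{j+1}\|_S^2\le\|a_j\|_S^2-2\langle Sa_j,Sa_j+\chi_j\rangle+\|Sa_j+\chi_j\|^2=\|a_j\|_S^2-\|Sa_j\|^2+\|\chi_j\|^2 .$$
Therefore $E_{j+1}\le(1-\Gamma^{-2})E_j+36\delta^2\Gamma^2$. This is at most $1$ because $6\delta\Gamma^2\le1$, which closes the induction.

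Summing the recursion gives $E_J\le\delta^2+36\delta^2\Gamma^4$. Hence $\|H_ia_J\|_{L^2}\le7\delta\Lambda\Gamma^2$. One more call to $\mathsf P_i$ adds at most $2\delta\Gamma$. Both errors are at most $8\delta\Lambda\Gamma^2=\gamma^2/(16\Lambda)$. ∎

### A.3 Weight selection

For a run of $\mathsf{Balance}_c$, define the exact residuals and gains by
$$\rho_i^t=H_iA_{w^t}y^t-y_i^t,\qquad r_i^t=\|\rho_i^t\|^2+2c\langle\rho_i^t,y_i^t\rangle .$$

**Lemma A.5 (Balancing).** *For a fixed bound $Y$ and every $i$,*
$$\mathbb Er_i^\tau\le\mathbb E\langle p^\tau,r^\tau\rangle+\frac{\gamma^2}2\Big(\mathbb E|y^\tau|^2+\frac{Y^2}{\theta^2}\Big).$$

*Proof.* The case $Y=0$ is trivial. The vector $\rho_i^t$ lies in the ball used to define $\hat\rho_i^t$. So the projection does not increase the estimation error, and
$$|\hat r_i^t-r_i^t|\le4\Lambda|y^t|\,\|\hat\rho_i^t-\rho_i^t\|.$$
Given $p^t$ and $y^t$, Lemma A.4 bounds the expectation of this difference by $\gamma^2|y^t|^2/4$.

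For any gains in $[-L,L]$, exponential weights satisfies
$$\sum_t\hat r_i^t\le\sum_t\langle p^t,\hat r^t\rangle+\frac{\log m}\eta+\frac{\eta TL^2}2$$
(Cesa-Bianchi & Lugosi, 2006, Theorem 2.2, rescaled). Here $L=3\Lambda^2Y^2$ is valid, and the last two terms total at most $T\gamma^2Y^2/(2\theta^2)$. Divide by $T$, take expectations, and replace $\hat r$ by $r$ on both sides. ∎

**Lemma A.6 (Noise passed through the correction).** *Let $\bar\xi$ be the mean noise of the $N$ measurement samples. Under rule P and Eq. (3),*
$$N\,\mathbb E\|H_iA_w\bar\xi\|^2\le\sigma_i^2+10\epsilon\sigma^2\quad\text{for every }i.$$
*Under rule S, $N\mu_{\rm S}^2\,\mathbb E\|A_w\bar\xi\|^2\le(1+C\epsilon)\sigma_{\rm g}^2$.*

*Proof.* **Rule P.** Here $r_i^t=\|H_iA_{w^t}y^t\|^2-\|y_i^t\|^2$, so Eq. (6) gives $\langle w^t,r^t\rangle\le0$. By the definition of $w(p)$,
$$\langle p^t,r^t\rangle\le-\frac\epsilon m\sum_jr_j^t\le\frac\epsilon m\sum_j\|y_j^t\|^2 .$$
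We have $\mathbb E\|y_j^t\|^2\le\sigma_j^2$ and $\gamma^2(m+4)/2\le\epsilon$. Lemma A.5 therefore yields
$$\mathbb E\|H_iA_{w^\tau}y^\tau\|^2\le\sigma_i^2+2\epsilon\sigma^2 .$$

We now restore the discarded probes. Write $\zeta^t=(\xi-\xi')/\sqrt2$. If $|\zeta^t|>2\theta\sigma$, the largest of the $2m$ norms $\|\xi_j\|,\|\xi_j'\|$ exceeds $\theta\sigma$, and $|\zeta^t|^2$ is at most twice its square. By Eq. (3),
$$\mathbb E\big[\|H_iA_{w^t}\zeta^t\|^2\mathbf 1_{\{|\zeta^t|>Y\}}\big]\le\Lambda^2\cdot4m(\epsilon\sigma/m)^2=8\epsilon\sigma^2 .$$

The stacked vectors $\zeta^t$ and $\sqrt N\bar\xi$ are centered and have the same covariance. Each is independent of $w^t$. Linearity of $A_{w^t}$ gives $\mathbb E\|H_iA_{w^t}\zeta^t\|^2=N\,\mathbb E\|H_iA_{w^t}\bar\xi\|^2$. Averaging over $t$ proves the claim.

**Rule S.** Equation (7) gives $\mathbb E\|\hat H_i-H_i\|_F^2\le\delta^2$. So $\max_i\|\hat H_i-H_i\|\le\epsilon\mu$, except with probability at most $m\delta^2/(\epsilon\mu)^2\le\epsilon/\Lambda^2$.

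On this event, for every $p\in\Delta_m$, the smallest singular values of the stacked matrices $(\sqrt{p_i}H_i)_i$ and $(\sqrt{p_i}\hat H_i)_i$ differ by at most $\epsilon\mu$. The selected weight thus has
$$\lambda_{\min}(S_w)\ge\frac{(1-2\epsilon)^2\mu_{\rm S}^2}{1+\epsilon}.$$
Using Eq. (5) on the complement gives $\mathbb E[\mu_{\rm S}^2/\lambda_{\min}(S_w)]\le1+C\epsilon$. Finally, independence and Eq. (6) give $\mathbb E[\|A_w\bar\xi\|^2\mid w]\le\sigma_{\rm g}^2/(N\lambda_{\min}(S_w))$. ∎

**Lemma A.7 (Error before the final test).** *Let $u=d-v$, with $v$ from step 4. Then*
$$\|Bu\|_{L^2}\le s_B+C\gamma\|d\|\tag{8}$$
*in each of the following cases.*

| Rule | $B$ | $Ks_B^2$ |
|---|---|---|
| S | $\mu_{\rm S}I$ | $\sigma_{\rm g}^2+C\epsilon\sigma^2$ |
| P, with Eq. (3) | each $H_i$ | $\sigma_i^2+C\epsilon\sigma^2$ |
| R | each $H_i$ | $C\sigma_{\rm g}^2\log(2m)$ |

*Proof.* Put $q_i=\nabla f_i(z)-H_id$. Lemma A.1 gives $|q|\le Mh\|d\|\le\delta\|d\|$.

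**Rules S and P.** We have $A_wy=d+A_wq+A_w\bar\xi$, so
$$u+A_w\bar\xi=-A_wq-(v-A_wy).$$
Also $|y|\le\|d\|+|\bar\xi|$ and $\mathbb E|\bar\xi|^2\le m\sigma^2/N$. Equation (6) and Lemma A.4 give
$$\|H_i(u+A_w\bar\xi)\|_{L^2}\le2\gamma\|d\|+\gamma\sigma\sqrt{m/N}\le2\gamma\|d\|+C\epsilon\sigma/\sqrt K .$$
By Eq. (1), this also holds with $\mu_{\rm S}I$ in place of $H_i$. Apply Lemma A.6 and $1/N\le(1+C\epsilon)/K$.

**Rule R.** Condition also on $y$, and let $E=\max_i\|y_i-H_id\|$. The gains are nonnegative, and least-squares optimality gives $\langle w^t,r^t\rangle\le E^2$. Thus $\langle p^t,r^t\rangle\le2E^2$, and Lemma A.5 gives $\mathbb E\|\rho_i^\tau\|^2\le2E^2+\gamma^2|y|^2$. Now
$$H_iu=(H_id-y_i)-\rho_i^\tau-H_i(v-A_wy),\qquad|y|\le\|d\|+E .$$
With Lemma A.4, this yields $\|H_iu\|_{L^2}\le CE+C\gamma\|d\|$.

It remains to average over $y$. Each block mean has MSE at most $s^2=C\sigma_{\rm g}^2\log(2m)/K$. For $t\ge12s$, Lemma A.2 gives
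$$\mathbb P\big(\max_i\|y_i-\nabla f_i(z)\|>t\big)\le m(6s/t)^{2l+2}\le(12s/t)^4 .$$
Hence $\|E\|_{L^2}\le Cs+\delta\|d\|$. ∎

### A.4 Proof of Theorem 1

**Sample count.** Steps 1 and 2 use at most $(1-\epsilon)K$ samples. A call to $\mathsf P_i$ costs $2b$ samples, and $\mathsf{Solve}$ makes $2mJ$ calls. Steps 3 and 4 therefore use at most $16mbT(J+n')\le\epsilon K$ samples.

**A pathwise bound.** Define
$$\Psi=(\delta+\|d\|/h)\,\|u\|\,\mathbf 1_G+3\|d\|\,\mathbf 1_{G^c}.$$
For every matrix $B$ with $\|B\|\le1$, we claim that
$$\|B(\hat x-x_\star)\|\le\|Bu\|\mathbf 1_G+\Psi,\qquad\|\nabla f_i(\hat x)\|\le\|H_iu\|\mathbf 1_G+\Psi.\tag{9}$$
Both left sides are at most $\|\hat x-x_\star\|$. There are three cases.

- On $G^c$, we have $\|\hat x-x_\star\|\le\|d\|+2h\le3\|d\|$.
- On $G$ with the correction rejected, $\|u\|>h$. Hence $\|\hat x-x_\star\|=\|d\|\le\|d\|\|u\|/h$.
- On $G$ with the correction accepted, $\hat x-x_\star=u$ and $\|u\|\le3h$. Lemma A.1 gives $\|\nabla f_i(\hat x)-H_iu\|\le3Mh\|u\|\le\delta\|u\|$.

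**The remainder.** In every case of Lemma A.7, $s_B\le C\sigma\sqrt{m/K}\le CR$. Equations (1) and (8), with $R\le\gamma h$, imply that on $G$,
$$\mathbb E[\|u\|^2\mid z]^{1/2}\le C(R+\gamma\|d\|)/\mu\le C\gamma h/\mu .$$
Use the first bound for the term $\delta\|u\|$ of $\Psi$, and the second for $\|d\|\|u\|/h$. Lemma A.3 then gives, unconditionally,
$$\|\Psi\|_{L^2}\le C\big(\delta R/\mu+\gamma R/\mu+R^2/h\big)\le C\gamma R/\mu=C\epsilon^2\lambda R .$$

By Eqs. (8) and (9), $\|B(\hat x-x_\star)\|_{L^2}\le s_B+C\epsilon^2\lambda R$. When $B=H_i$, the same bound holds for $\|\nabla f_i(\hat x)\|_{L^2}$. Its square is at most $(1+\epsilon)s_B^2+C\epsilon^3\lambda^2R^2$. Since $k\ge\epsilon K/12$,
$$\lambda^2R^2\le D^2e^{-\epsilon\lambda K/12}+\frac{48\sigma^2}{\epsilon K}.$$
Substituting the three values of $s_B$ proves part (i) and the bounds of the form (4). Equation (1) gives the remaining MSE bounds. ∎

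## B Lower Bounds

We use the van Trees inequality (Gill & Levit, 1995) in the following form. Suppose a scalar $t$ has prior density $t_0^{-1}\cos^2(\pi t/(2t_0))$ on $[-t_0,t_0]$. Suppose the data are Gaussian, with fixed nonsingular covariance, mean smooth in $t$, and Fisher information at most $\mathcal I$. Then every estimator has Bayes MSE at least $(\mathcal I+\pi^2/t_0^2)^{-1}$.

### B.1 Proof of Theorem 2

**Upper bound.** The set $\mathcal C$ is compact by Eq. (1). With $x_0=0$, Corollary 1 holds uniformly over $\mathcal P$. Since every $\sigma_i>0$, Eq. (4) says
$$K\,\mathbb E[(\hat x-x_\star)(\hat x-x_\star)^\top]\in(1+o(1))\,\mathcal C .$$
Taking the trace against $Q$ gives the upper bound.

**The hard family.** Fix $\Sigma\in\mathcal C$. Choose a square matrix $L$ with $LL^\top=\Sigma$ and $L^\top QL=\operatorname{diag}(q_1,\dots,q_n)$, by rotating $\Sigma^{1/2}$ on the right. Write $H_i=\sum_j\alpha_{ij}u_{ij}u_{ij}^\top$, with orthonormal $(u_{ij})_j$ and $0<\alpha_{ij}<1$.

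Choose $a>0$ with $a^2\sum_i(4n\sigma_i^2+1)\le\nu^2$. Fix a smooth function $\psi$ such that $\psi(s)=s$ on $[-a,a]$, $0\le\psi'\le1$, and $\psi'=0$ outside $[-2a,2a]$.

For $t\in[-K^{-1/4},K^{-1/4}]^n$, put $x_t=Lt$. A sample consists of independent variables
$$U\sim\mathcal N(t,I),\qquad W_i\sim\mathcal N\big(\tfrac12x_t^\top H_ix_t,\ a^2\big),$$
and its losses are
$$\ell_i(x)=\tfrac12x^\top H_ix-\sum_j\alpha_{ij}\,(u_{ij}^\top LU)\,\psi(u_{ij}^\top x)+W_i .$$

**Membership in $\mathcal P$.** Up to a constant, $f_i$ is a sum of functions $\phi(s)=\alpha(s^2/2-c\psi(s))$ of orthonormal coordinates. Here $\alpha=\alpha_{ij}$ and $c=u_{ij}^\top x_t=O(K^{-1/4})$. For large $K$, each satisfies
$$\alpha/2\le\phi''\le1,\qquad|\phi'''|\le2M_{\rm f}(\alpha/2)^{3/2}.$$
Thus $f_i$ is convex and 1-smooth. It is $M_{\rm f}$-self-concordant because sums preserve this property.

For large $K$ we also have $\|x_t\|<\min\{a,D\}$. Then $\phi'(c)=0$, $\phi''(c)=\alpha$ and $\phi(c)=-\alpha c^2/2$. So $x_\star=x_t$, the Hessians there are $H_i$, and the optimal values are zero.

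Since $|\psi'|\le1$, we have $\|\xi_i(x)\|\le\|H_iL(U-t)\|$. The Gaussian vector on the right has second moment $\operatorname{tr}(H_i\Sigma H_i)\le\sigma_i^2$, and hence fourth moment at most $3\sigma_i^4$. Since $|\psi|\le2a$, the loss variance is at most $a^2(4n\sigma_i^2+1)$. The family therefore lies in $\mathcal P$.

**The risk.** Any output is a possibly randomized function of $K$ copies of $(U,W)$. With the other coordinates fixed, their Fisher information for $t_j$ is
$$K\Big(1+a^{-2}\sum_i(e_j^\top L^\top H_iLt)^2\Big)=K+O(\sqrt K).$$
For $q_j>0$, let $\hat t_j=e_j^\top L^\top Q\hat x/q_j$. The vectors $Le_j$ are $Q$-orthogonal, so Bessel's inequality gives
$$\|\hat x-x_t\|_Q^2\ge\sum_{j:q_j>0}q_j(\hat t_j-t_j)^2 .$$
Give the coordinates independent priors as above, with $t_0=K^{-1/4}$. Apply van Trees to each coordinate, conditionally on the others. The Bayes risk is at least $\operatorname{tr}(Q\Sigma)/(K+O(\sqrt K))$. Choosing a maximizing $\Sigma$ proves the limit.

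**Equal variances.** The minimax theorem gives
$$\mu_{\rm S}^2=\max_{w\in\Delta_m}\ \min_{P\succeq0,\,\operatorname{tr}P=1}\operatorname{tr}(S_wP)=\min_{P\succeq0,\,\operatorname{tr}P=1}\ \max_i\operatorname{tr}(H_iPH_i).$$
Hence $\max_{\mathcal C}\operatorname{tr}\Sigma=\sigma_{\rm g}^2/\mu_{\rm S}^2$ when all $\sigma_i=\sigma_{\rm g}$. Dropping the fourth-moment restriction preserves the lower bound, and rule S supplies the upper bound. ∎

### B.2 Limits of fixed weights and of finite variance

**Proposition B.1 (Fixed mixtures).** *Fix the Hessians and $w\in\Delta_m$. Any method that sees only $\sum_iw_ig_i$ at $K$ adaptively chosen points has MSE at least $(K\mu_{\rm L}^2/\sigma_{\rm g}^2+\pi^2/D^2)^{-1}$ on some instance with $\|x_\star\|\le D$ and all $\sigma_i=\sigma_{\rm g}>0$.*

*Proof.* Let $H_w=\sum_iw_iH_i$ have smallest eigenvalue $\alpha\le\mu_{\rm L}$, with unit eigenvector $u$. For $|t|\le D$, take $f_i(x)=\frac12\|x-tu\|_{H_i}^2$ and the common noise $\xi_i=\sigma_{\rm g}Zu$, where $Z\sim\mathcal N(0,1)$. The reply at $x$ is $H_wx-(\alpha t-\sigma_{\rm g}Z)u$. It is determined by $x$ and one Gaussian observation with information $\alpha^2/\sigma_{\rm g}^2$. Apply van Trees with $t_0=D$. ∎

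**Proposition B.2 (Adaptation needs a tail condition).** *For every $K$, every $\sigma>0$ and every method using $K$ gradient samples, there is an instance with $n=1$, $m=2$ and $\sigma_{\rm g}\le\sigma$ in which some objective has $\sigma_i=0$ but $\mathbb E|f_i'(\hat x)|^2\ge\sigma^2/(16K)$.*

*Proof.* Let $f_1=f_2=(x-x_\star)^2/2$, $s=\sigma/\sqrt{2K}$ and $Z\sim\mathrm{Bernoulli}(1/(2K))$. Consider the two instances
$$x_\star=0,\quad g=(x,\ x-s+2KsZ);\qquad\qquad x_\star=s,\quad g=(x-2KsZ,\ x-s).$$
Both oracles are unbiased. Each has one exact objective and one with variance at most $2Ks^2=\sigma^2$. With probability at least $1/2$, all $K$ draws have $Z=0$, and the two transcripts coincide. Since $\hat x^2+(\hat x-s)^2\ge s^2/2$, one of the two risks is at least $s^2/8=\sigma^2/(16K)$. ∎
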